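\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{mydef}{Definition}
\newtheorem{mytheorem}{Theorem}
\newtheorem{myassumption}{Assumption}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycorollary}{Corollary}
\newtheorem{myproposition}{Proposition}

\newcommand{\cB}{\mathcal{B}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
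\newcommand{\ord}{\operatorname{ord}}
\newcommand{\adj}{\operatorname{adj}}

\title{\bf\LARGE Isolating Link Failures in Undirected Integrator Networks with Unknown Generic Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The orders of the derivatives that jump at the sensors can locate a link failure without knowledge of the link weights. On random regular graphs, however, this takes a number of sensors that grows with the network. We show that the complete outputs need only a bounded number. The setting is an undirected single-integrator network with generic symmetric weights and self-weights, a generic state, no exogenous input and exact measurements, in which one diffusive link fails. Let the graph be $d$-regular and $d$-connected with $d\geqslant3$, and let no set of at most $24$ nodes span more links than nodes. Almost all $d$-regular graphs qualify. Then any $d$ sensors determine the failed link, every weight and the state, up to signs and relabeling of the unmeasured nodes, whatever the size of the network. The uniqueness is global, and the topology need only be known to lie in this class. Fewer than $\lfloor d/2\rfloor$ sensors cannot determine the weights. The proof rests on a local-to-global identifiability theorem, which also applies to triangle-free graphs, and on a graph elimination theorem based on disjoint paths. In the same setting, the four corners suffice for every rectangular grid with sides of at least four nodes.
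\end{abstract}

\section{Introduction}

Diffusively coupled integrators are a basic model of multi-agent coordination \cite{mesbahi}. The operator of a large network of this kind usually knows which agents are connected. The strengths of the connections are much harder to know, and few agents can be measured. It is therefore important to understand how many sensors are needed to locate a failed link when the weights are unknown.

Much of the work on Failure Detection and Isolation (FDI) for links compares candidate failures within one nominal model \cite{battistelli,parlangeli}. Zhang et al.\ \cite{zhang} give graph conditions for isolability that hold for almost all weights, but the candidates being compared still share those weights. One could try to identify the weights first. Hendrickx, Gevers and Bazanella \cite{hgb} characterize generic identifiability of transfer-function networks by vertex-disjoint paths, assuming that every node is excited. Legat and Hendrickx \cite{legat} allow partial excitation and obtain a rank test for local identifiability, which leaves a finite ambiguity. For symmetric state-space networks, global identifiability is known when a zero forcing set is both excited and measured \cite{burgarth,vanwaarde}; see also \cite{nabavi} for trees. Zero forcing sets are large. They have at least $\sqrt n$ nodes in a square grid with $n$ nodes \cite{aim}, and $\Omega(n)$ nodes in an expander.

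Our starting point is the method of Rahimian and Preciado \cite{rp,rplti}, which needs the topology alone. They relate the lowest derivative that jumps at a sensor to its distance from the failed link, and they place sensors so that these orders tell the links apart. Their experiments in \cite{rp} examine how the sensor count scales in random networks, and suggest that isolation is harder in the undirected case. We address that case using all the information in the outputs. For input-free networks with generic symmetric weights, self-weights and state, observed exactly, the failure of a diffusive link turns out to act as an identification experiment. Theorem~\ref{th:global} concerns connected graphs that are triangle-free, or locally sparse with minimum degree at least three. It shows that local identifiability after the deletion of any one node implies global uniqueness of the failed link and of the whole model. Theorem~\ref{th:peel} derives this hypothesis, for the locally sparse graphs, from a disjoint-path condition of the type in \cite{hgb}. No node is excited and no expansion is assumed. In particular, any $d$ sensors suffice in almost all $d$-regular graphs with $d\geqslant3$, where jump orders require $\Omega(\log n/\log\log n)$ sensors.

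Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:fail} states the uniqueness theorem and a lower bound. Section~\ref{sec:place} turns the theorem into a rule for placing sensors, and Section~\ref{sec:large} applies the results to random graphs and grids. Conclusions are drawn in Section~\ref{sec:conc}, and the proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:pre}

We write sets in calligraphic type, matrices as capitals and vectors in boldface. The coordinate vectors are $\be_u$, and $A_{\cS\cR}$ is the submatrix of $A$ with rows in $\cS$ and columns in $\cR$. The superscript $T$ is the transpose, without conjugation.

A graph $\cG=(\cV,\cE)$ is simple and undirected, and $n=|\cV|$. The set of neighbors of $u$ is $\cN(u)$. For $\cS\subseteq\cV$, the set $\partial\cS$ consists of the nodes outside $\cS$ that have a neighbor in $\cS$. We call $\cG$ \emph{locally sparse} if every set of at most $24$ nodes spans at most as many links as it has nodes. This permits short cycles that are far from each other, and it holds whenever the girth is at least $17$.

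The nodes of a set $\cM\subseteq\cV$ are \emph{sensors}, and all other nodes are \emph{hidden}. The matrix $C$ has rows $\be_p^T$, $p\in\cM$. A \emph{$c$-fan} of a hidden node $u$ is a family of $c$ paths from $u$ to $\cM$, any two of which share only $u$. Each path is stopped at its first sensor. A hidden node $u$ is \emph{full} if $\deg u\geqslant1$ and it has a $(\deg u)$-fan.

A \emph{weighting} on $\cG$ is a symmetric matrix $A$ with $a_{uv}=0$ for distinct nonadjacent $u,v$. It has $n+|\cE|$ free entries, including the diagonal. A weighting $A$, or a pair $(A,\bx)$, is \emph{generic} if its free entries are algebraically independent over $\mathbb{Q}$. Lebesgue-almost every real choice is generic. Weightings are real except where the Appendix says otherwise.

\begin{mydef}\label{def:local}
The pair $(\cG,\cM)$ is \emph{locally identifiable} if the differential of
\begin{equation}
A\mapsto H_A(s):=C(sI-A)^{-1}C^T
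\end{equation}
is injective at some weighting on $\cG$. It is \emph{redundantly identifiable} if $(\cG-v,\cM\setminus\{v\})$ is locally identifiable for every $v\in\cV$.
\end{mydef}

This is a rank condition on the Jacobian of the matrices $CA^mC^T$, $m<2n$, and it can be tested at a random weighting. By the Jacobian criterion for algebraic independence, local identifiability means that the entries of a generic $A$ are algebraic over the field generated by the entries of these matrices. It forces every connected component to contain a sensor.

\section{Failures in Networks with Unknown Weights}\label{sec:fail}

Consider $n$ agents with diffusive coupling and individual leak rates $\ell_u$,
\begin{equation}
\dot x_u=-\ell_ux_u+\sum_{v\in\cN(u)}a_{uv}(x_v-x_u),\qquad a_{uv}=a_{vu}.
\end{equation}
Equivalently $\dot\bx=A\bx$, where $A$ is an arbitrary weighting on $\cG$. At time $t_f$ the link $\epsilon=\{i,j\}$ fails in both directions. The state is continuous, and for $t>t_f$ it obeys $\dot\bx=\bar A\bx$ with
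\begin{equation}\label{eq:fault}
\bar A=A+a_{ij}\bb\bb^T,\qquad \bb=\be_i-\be_j .
\end{equation}
We call $(A,\bx_f,\epsilon,t_f)$, where $\bx_f=\bx(t_f)$, a \emph{scenario} on $\cG$. It is generic if $(A,\bx_f)$ is. For a fixed starting time before $t_f$, this holds for almost all weightings and initial states. The designer knows no part of the scenario and observes $\by=C\bx$ on an open interval containing $t_f$.

Some ambiguity cannot be avoided. Let $\cG$ and $\cG'$ have the same nodes and sensors. Scenarios on them are \emph{equivalent} if $t_f'=t_f$ and there are an isomorphism $\pi:\cG\to\cG'$ and signs $\sigma_u=\pm1$ such that
\begin{equation}
\epsilon'=\pi(\epsilon),\quad a'_{\pi(u)\pi(v)}=\sigma_u\sigma_va_{uv},\quad x'_{f,\pi(u)}=\sigma_ux_{f,u},
\end{equation}
with $\pi(p)=p$ and $\sigma_p=1$ for all $p\in\cM$. If $\cG'=\cG$ and only the identity automorphism fixes every sensor, then equivalent scenarios have the same failed link. If moreover $\cG$ is connected and both have positive link weights, they are equal.

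\begin{mytheorem}\label{th:global}
Let $\cG$ and $\cG'$ be connected graphs on the same nodes, with $|\cE'|\leqslant|\cE|$; they may be equal. Suppose that $(\cG,\cM)$ and $(\cG',\cM)$ are redundantly identifiable, and that either
\begin{itemize}
\item both graphs are triangle-free, or
\item both are locally sparse with minimum degree at least $3$.
\end{itemize}
Then the output of a generic scenario on $\cG$ has a jump in some derivative at $t_f$. Every scenario on $\cG'$ with the same output, generic or not, is equivalent to it.
\end{mytheorem}

\begin{IEEEproof} See the Appendix. \end{IEEEproof}

When this conclusion holds for $\cG'=\cG$, we say that $\cM$ \emph{diagnoses} $\cG$. As in \cite{rp}, the diagnosis is instantaneous. Indeed, two systems of order $n$ have the same output once their derivatives of order less than $2n$ agree, so these derivatives on the two sides of $t_f$ carry all the information.

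The idea of the proof is as follows. The output before $t_f$ fixes the model up to a change of coordinates $T$. The failure \eqref{eq:fault} senses and acts along the same vector $\bb$, and this forces $T$ to be orthogonal. Now suppose that $T$ maps a node $v$ to a node. The network without $v$ leaves finitely many possibilities for $T$, none of which depends on the weights at $v$. Those weights are generic, so $T$ must respect the neighborhood of $v$, and we show that it maps each neighbor to a node. The conclusion then spreads from the sensors to the whole graph. This use of a deleted node is borrowed from Tanigawa's theorem that vertex-redundant rigidity implies global rigidity \cite{tanigawa}.

The argument also applies to the experiment of \cite{burgarth,vanwaarde}, in which the sensors are excited and nothing fails.

\begin{mycorollary}\label{co:io}
Under the hypotheses of Theorem~\ref{th:global}, let $A$ be a generic weighting on $\cG$ and let $A'$ be any weighting on $\cG'$ with $H_{A'}=H_A$. Then $A'=TAT^T$ for a signed permutation matrix $T$ with $CT=C$.
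\end{mycorollary}

\begin{IEEEproof} See the Appendix. \end{IEEEproof}

\subsection{A Lower Bound}

To determine the weights, one needs roughly as many sensors as there are links per node.

\begin{myproposition}\label{pr:lower}
Let $\cG$ be connected and $1\leqslant|\cM|\leqslant|\cE|/n-1$. Then the output of any generic scenario on $\cG$ is produced by scenarios with infinitely many different weightings.
\end{myproposition}

\begin{IEEEproof} See the Appendix. \end{IEEEproof}

This bound concerns complete diagnosis. We do not prove a lower bound for the weaker task of naming the failed link.

\section{Sensor Placement by Disjoint Paths}\label{sec:place}

We now replace the rank conditions of Theorem~\ref{th:global} by conditions on the graph.

\begin{myassumption}\label{as:sparse}
The graph $\cG$ is connected and locally sparse, and its minimum degree is at least $3$.
\end{myassumption}

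\begin{myassumption}\label{as:fan}
Every hidden node of $\cG$ is full.
\end{myassumption}

Assumption~\ref{as:fan} asks that the neighbors of each hidden node be joined to the sensors by disjoint paths that avoid it. It is an undirected counterpart of the condition in \cite{hgb}, and it is checked by one maximum flow per node. Full nodes enter through the next lemma.

\begin{mylemma}\label{le:add}
If $u$ is full in $\cG$ and $(\cG-u,\cM)$ is locally identifiable, then so is $(\cG,\cM)$.
\end{mylemma}

\begin{IEEEproof} See the Appendix. \end{IEEEproof}

Call $(\cG,\cM)$ \emph{reducible} if its hidden nodes can be deleted one at a time, so that each is full in the current graph when its turn comes. A graph without hidden nodes is locally identifiable, so by Lemma~\ref{le:add} every reducible pair is too. The difficulty is that deleting one node may destroy the fans of many others. The following theorem says that a good order exists nonetheless, even after an arbitrary first deletion.

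\begin{mytheorem}\label{th:peel}
Under Assumptions~\ref{as:sparse} and~\ref{as:fan}, the pair $(\cG-v,\cM\setminus\{v\})$ is reducible for every node $v$. Consequently $(\cG,\cM)$ is redundantly identifiable, and $\cM$ diagnoses $\cG$.
\end{mytheorem}

\begin{IEEEproof} See the Appendix. \end{IEEEproof}

For cubic graphs these orders resemble Mondshein sequences \cite{schmidt}. Our proof instead protects the highly connected parts of the graph, in the spirit of the tangles of Robertson and Seymour \cite{rs}.

In a $d$-connected graph, every node has a $d$-fan to any $d$ other nodes \cite{diestel}. Theorems~\ref{th:global} and~\ref{th:peel} and Proposition~\ref{pr:lower} therefore give the following.

\begin{mycorollary}\label{co:regular}
Let $d\geqslant3$, and let $\cG$ be $d$-regular, $d$-connected and locally sparse. Then every set of $d$ nodes diagnoses $\cG$, and no set of fewer than $\lfloor d/2\rfloor$ nodes does. With $d$ sensors, a scenario on any graph of this class with the same nodes reproduces the output of a generic scenario on $\cG$ only if the two are equivalent.
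\end{mycorollary}

For irregular graphs, the greedy approach of \cite{rp} can be applied to Assumption~\ref{as:fan}. Let $r_u(\cM)$ be the largest size of a fan of $u$, with $r_u(\cM)=\deg u$ when $u\in\cM$. This is the rank of $\cM$ in the matroid of sets that can be linked to $\cN(u)$ in $\cG-u$, with the element $u$ standing for the whole of $\cN(u)$. Hence $\sum_ur_u$ is monotone and submodular, and Assumption~\ref{as:fan} says that it equals $2|\cE|$. By \cite{wolsey}, greedy selection meets the assumption with at most $1+\log(2|\cE|)$ times the least number of sensors that can meet it.

\section{Applications to Large Networks}\label{sec:large}

\subsection{Random Regular Graphs}

Fix $d\geqslant3$. With probability tending to one, a uniformly random $d$-regular graph is $d$-connected and locally sparse, has no nontrivial automorphism, and has diameter $O(\log n)$ \cite{bollobas,wormald}. By Corollary~\ref{co:regular}, any $d$ nodes then identify the failed link in every generic scenario. Three sensors suffice for almost every cubic network.

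In comparison, the jump order at a sensor takes at most $\operatorname{diam}(\cG)+2$ values. Separating all links by jump orders therefore requires $|\cM|=\Omega(\log n/\log\log n)$. A zero forcing set must be larger still. When half of the nodes have been forced from $\cM$, at most $|\cM|$ of them have an unforced neighbor, so expansion \cite{isoperimetric} gives $|\cM|=\Omega(n)$.

\subsection{Erd\H{o}s-R\'enyi Random Graphs}

In the following range of densities, the least size of a diagnosing set is found up to a factor $2+o(1)$.

\begin{myproposition}\label{pr:er}
Let each link be present independently with probability $d/n$, where $d/\log n\to\infty$ and $d\leqslant n^{1/26}$. Let $\Delta$ be the maximum degree. With probability tending to one, every set of $\Delta+1=(1+o(1))d$ nodes diagnoses the graph, and every diagnosing set has at least $(1/2-o(1))d$ nodes.
\end{myproposition}

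\begin{IEEEproof} See the Appendix. \end{IEEEproof}

\subsection{Grids}

Grids are not locally sparse, but they are triangle-free.

\begin{myproposition}\label{pr:grid}
For all $m_1,m_2\geqslant4$, the $m_1\times m_2$ grid with sensors at its four corners is redundantly identifiable. Hence the corners diagnose it.
\end{myproposition}

\begin{IEEEproof} See the Appendix. \end{IEEEproof}

Only the identity automorphism fixes all four corners, so the failed link is identified exactly. By Corollary~\ref{co:io}, exciting and measuring the corners also determines a generic weighting up to signs. Zero forcing requires $\min\{m_1,m_2\}$ nodes \cite{aim}, although it has the advantage of covering nongeneric weights.

\section{Conclusions}\label{sec:conc}

In a generic input-free undirected network, the transient of one link failure can reveal both the link and the entire model. For locally sparse $d$-regular $d$-connected graphs with $d\geqslant3$, the number of sensors needed lies between $\lfloor d/2\rfloor$ and $d$ for every network size, and $d$ sensors may be placed anywhere. These are uniqueness results for exact data. They do not supply an efficient decoder or a bound on the sensitivity to noise. They also use independent self-weights, so leak-free Laplacian dynamics are not covered. We leave open that case, directed networks, unknown inputs, and the question of whether local sparsity can be dropped from Theorem~\ref{th:peel}.

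\appendix[Proofs of the Main Results]

\subsection{Theorem~\ref{th:global} and Corollary~\ref{co:io}}

In this subsection weightings and states may be complex. A vector $\bx$ is \emph{cyclic} for $A$ if the vectors $A^m\bx$ span $\mathbb{C}^n$. We use the eigenvector test for controllability and observability, and the uniqueness of minimal realizations up to similarity \cite{kailath}. The absence of zero entries in part (a) below is known; see, e.g., \cite{jaming}.

\begin{mylemma}\label{le:zeros}
Let $A$ be a generic weighting on a connected graph, and let $\bb=\be_i-\be_j$ with $i\neq j$.

(a) No eigenvector $\bx$ of $A$ has a zero entry or satisfies $\bb^T\bx=0$. Hence $\bb$ and every $\be_u$ are cyclic for $A$.

(b) If $\bx\neq0$ and $(\zeta I-A)\bx=\theta\bb$ for scalars $\zeta,\theta$, then the support $\cS$ of $\bx$ satisfies $|\partial\cS|\leqslant1$.
\end{mylemma}

\begin{IEEEproof}
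Take $\bx,\zeta,\theta$ as in (b), scaled so that one entry of $\bx$ is $1$. For each $u\in\cS$, solve row $u$ of the equation for $a_{uu}$. For each $z\in\partial\cS$, solve row $z$ for the weight of one link from $z$ to $\cS$. This writes $|\cS|+|\partial\cS|$ distinct free entries as rational functions of $\zeta,\theta,\bx$ and the remaining free entries. By genericity,
\begin{equation}
|\cS|+|\partial\cS|\leqslant\operatorname{trdeg}\mathbb{Q}(\zeta,\theta,\bx)\leqslant|\cS|+1,
\end{equation}
which is (b). If $\theta=0$, the upper bound is $|\cS|$, so $\partial\cS=\varnothing$ and $\cS=\cV$. If also $x_i=x_j$, it is $|\cS|-1$, which is impossible.
\end{IEEEproof}

Every component of every $\cG-v$ contains a sensor. Hence
\begin{equation}\label{eq:two}
|\partial\cS|\geqslant2\ \text{ for each nonempty set $\cS$ of hidden nodes.}
\end{equation}
Write $\bx$ for $\bx_f$. The \emph{data} of a scenario are the one-sided derivatives $CA^m\bx$ and $C\bar A^m\bx$, $m\geqslant0$. In Steps 1 and 2 we assume that the two scenarios have the same data and are \emph{both} generic. Primes refer to the second scenario, and $a,a'$ are the weights of the failed links.

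\emph{Step 1: There is a matrix $T$ with}
\begin{equation}\label{eq:T}
T^TT=I,\qquad A'=TAT^T,\qquad CT=C,
\end{equation}
\emph{such that $\bx'=T\bx$ and $\bb'$ is a multiple of $T\bb$.}

By Lemma~\ref{le:zeros}(a), $(C,A)$ is observable and $\bb$ is cyclic for $A$. Feedback preserves controllability, so $\bb$ is also cyclic for $\bar A$. By genericity, $\bx$ is then cyclic for both matrices. Thus $(A,\bx,C)$ is minimal, and there is an invertible $T$ with $A'=TAT^{-1}$, $\bx'=T\bx$ and $CT=C$.

Put $\phi(s)=a\,\bb^T(sI-\bar A)^{-1}\bx$. The resolvent identity gives
\begin{equation}\label{eq:res}
(sI-\bar A)^{-1}\bx=(sI-A)^{-1}\big(\bx+\phi(s)\bb\big).
\end{equation}
Let $\bg(s)=C\adj(sI-A)\bb$. Apply $C$ to \eqref{eq:res} and to its primed version. Since the data and the characteristic polynomials of $A,A'$ agree, we obtain $\phi\,\bg=\phi'\bg'$.

The entries of $\bg$ have no common zero. To see this, suppose $\bg(\zeta)=0$ and put $\bw=\adj(\zeta I-A)\bb$. The adjugate is a monic polynomial of degree $n-1$ in $A$, and $\bb$ is cyclic, so $\bw\neq0$. Moreover $C\bw=0$, and $(\zeta I-A)\bw$ is a multiple of $\bb$. This contradicts Lemma~\ref{le:zeros}(b) and \eqref{eq:two}.

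As $\bg'$ is polynomial, $\phi/\phi'$ has no finite pole. At infinity it tends to $a\bb^T\bx/(a'\bb'^T\bx')$, which is finite and nonzero by genericity. So $\phi/\phi'$ is a constant $\kappa\neq0$, and $\bg'=\kappa\bg$. Since $\bg'=C\adj(sI-A)T^{-1}\bb'$, observability gives $\bb'=\kappa T\bb$.

Now \eqref{eq:res} yields $(sI-\bar A')^{-1}\bx'=T(sI-\bar A)^{-1}\bx$. The identity $\phi=\kappa\phi'$ becomes
\begin{equation}
\big(a\bb-\kappa^2a'\,T^TT\bb\big)^T(sI-\bar A)^{-1}\bx=0 .
\end{equation}
Since $\bx$ is cyclic for $\bar A$, we get $T^TT\bb=\gamma\bb$ for a scalar $\gamma$. The symmetry of $A$ and $A'$ implies that $T^TT$ commutes with $A$. As $\bb$ is cyclic, $T^TT=\gamma I$. Finally $CT=C$ gives $\gamma I=CTT^TC^T=I$.

\emph{Step 2: If $A$ and $A'$ are generic and \eqref{eq:T} holds, then $T$ is a signed permutation matrix.}

This step is symmetric in the two graphs. Call $v$ \emph{pinned} if $T\be_v=\pm\be_{v'}$ for some node $v'$. Every sensor is pinned, with $v'=v$. By connectivity it suffices to show that the neighbors of a pinned node $v$ are pinned.

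Let $A_0$ and $A_0'$ be the restrictions of $A$ and $A'$ to $\cG-v$ and $\cG'-v'$. Deleting row $v'$ and column $v$ of $T$ leaves an orthogonal matrix $T_0$. It satisfies $A_0'=T_0A_0T_0^T$, and $T_0\be_p=\be_p$ for all $p\in\cM\setminus\{v\}=\cM\setminus\{v'\}$. Hence $H_{A_0'}=H_{A_0}$.

Let $\mathbb{F}$ be the algebraic closure of the field generated by the entries of $A_0$. Local identifiability of $\cG'-v'$ places the entries of $A_0'$ in $\mathbb{F}$. The vectors $A_0^m\be_p$ span the whole space, by Lemma~\ref{le:zeros}(a) applied to each component of $\cG-v$. They are mapped by $T_0$ to the vectors $(A_0')^m\be_p$. So $T_0$ also has its entries in $\mathbb{F}$.

Let $\cS$ and $\cS'$ be the neighborhoods of $v$ in $\cG$ and of $v'$ in $\cG'$. For $z\notin\cS'\cup\{v'\}$, entry $(z,v)$ of $TA=A'T$ reads
\begin{equation}
\sum_{u\in\cS}[T_0]_{zu}\,a_{uv}=0 .
\end{equation}
The weights $a_{uv}$, $u\in\cS$, are algebraically independent over $\mathbb{F}$, so all these coefficients vanish. Thus $T$ maps vectors supported on $\cS$ to vectors supported on $\cS'$. By symmetry, $T^T$ does the reverse.

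Let $\cR=\cV\setminus(\cS\cup\{v\})$ and define $\cR'$ likewise. We have shown that $T$ is block diagonal for these partitions. Its block $U=T_{\cS'\cS}$ is orthogonal, and it conjugates each of
\begin{equation}
P=A_{\cS\cS},\quad Q=A_{\cS\cR}A_{\cR\cS},\quad L=A_{\cS\cR}A_{\cR\cR}A_{\cR\cS}
\end{equation}
to its primed version. An orthogonal matrix that conjugates a diagonal matrix with distinct entries to a diagonal matrix is a signed permutation. If neither $v$ nor $v'$ lies on a triangle, this applies to $P$ and $P'$. The triangle-free case is therefore complete.

In the locally sparse case, a node lies on at most one cycle of length at most $5$. Since all degrees are at least $3$, every node of $\cS$ has a neighbor in $\cR$. The diagonal entries of $Q$ are then sums of squares over disjoint nonempty sets of free entries, so they are distinct. If neither $v$ nor $v'$ lies on a $4$-cycle, then $Q$ and $Q'$ are diagonal and we are again done.

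By symmetry, it remains to exclude the case where $v$ lies on a triangle and $v'$ lies on a $4$-cycle $v'u_1zu_2$. Here $v$ lies on no cycle of length $4$ or $5$, so $Q$ and $L$ are diagonal. Hence $Q'L'=L'Q'$, and by genericity this is a polynomial identity in the free entries of $A'$. We have $z\in\cR'$, and $\bw=A'_{\cS'\{z\}}$ has support $\{u_1,u_2\}$. Also $Q'=\bw\bw^T+D$ with $D$ diagonal. The coefficient of $a'_{zz}$ in the identity shows that $Q'$ commutes with $\bw\bw^T$. Therefore $[D]_{u_1u_1}=[D]_{u_2u_2}$. But $u_1$ and $u_2$ each have a neighbor in $\cR'\setminus\{z\}$, so these entries are again sums of squares over disjoint nonempty sets of free entries. This contradiction completes Step 2.

Generic link weights are nonzero, so the permutation underlying $T$ is an isomorphism from $\cG$ to $\cG'$. It maps $\epsilon$ to $\epsilon'$, because $\bb'=\kappa T\bb$.

\emph{Step 3: The second scenario is automatically generic.}

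Let $\mathbb{D}$ be the field generated by the data of the first scenario. Suppose that one of its $2n+|\cE|$ parameters is transcendental over $\mathbb{D}$. Automorphisms of $\mathbb{C}$ that fix $\mathbb{D}$ then send this parameter to infinitely many values. Each such automorphism maps $(A,\bx)$ to a generic pair on $\cG$ that has the same data for the same link. Steps 1 and 2, with $\cG'=\cG$, allow only finitely many such pairs. So all the parameters are algebraic over $\mathbb{D}$, and $\operatorname{trdeg}\mathbb{D}=2n+|\cE|$.

Since $\phi\,\bg\neq0$, some derivative of the output jumps at $t_f$. A scenario on $\cG'$ with the same output must then have $t_f'=t_f$, and hence the same data. Its parameters generate a field containing $\mathbb{D}$, and there are at most $2n+|\cE|$ of them. They are therefore algebraically independent, and Steps 1 and 2 prove the theorem.

For Corollary~\ref{co:io}, first let $A'$ be generic. The realization $(A,C^T,C)$ is minimal, so $A'=TAT^{-1}$ with $CT=C$ and $TC^T=C^T$. Then $T^TT$ commutes with $A$ and fixes the cyclic vectors $\be_p$, $p\in\cM$. Thus \eqref{eq:T} holds and Step 2 applies. The argument of Step 3, with data $CA^mC^T$ and $n+|\cE|$ parameters, removes the assumption on $A'$. \hfill$\blacksquare$

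\subsection{Proposition~\ref{pr:lower}}

Let $k=|\cM|$, and write $A=V\Lambda V^T$ with $V$ real orthogonal and $\Lambda$ diagonal. The data are polynomials in the entries of $\Lambda$, $CV$, $V^T\bx_f$ and $\sqrt{a_{ij}}\,V^T\bb$. The rows of $CV$ are unit vectors. So the data have transcendence degree at most
\begin{equation}
3n+k(n-1)<2n+|\cE| .
\end{equation}
The polynomial map from $(A,\bx_f)$ to the derivatives of order less than $2n$ thus has generic rank below the number of its variables. Near a generic point the rank is constant, so the fiber there is a manifold of positive dimension. Near that point $(C,A)$ is observable, by Lemma~\ref{le:zeros}(a), so $A$ and the data determine $\bx_f$. Hence $A$ takes infinitely many values on the fiber. \hfill$\blacksquare$

\subsection{Lemma~\ref{le:add}}

A weighting on $\cG$ consists of a weighting $A_0$ on $\cG-u$, a vector $\ba$ supported on $\cN(u)$, and $\mu=a_{uu}$. Put $R(s)=(sI-A_0)^{-1}$ and $\bh=CR\ba$. If $\ba$ is replaced by $\eta\ba$, the Schur complement formula gives
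\begin{equation}\label{eq:schur}
H_A=H_{A_0}+\frac{\eta^2\,\bh\bh^T}{s-\mu-\eta^2\ba^TR\ba}.
\end{equation}

Choose $(A_0,\mu)$ so that the differential of $H_{A_0}$ is injective, $\mu$ is not an eigenvalue of $A_0$, and $CR(\mu)$ is injective on vectors supported on $\cN(u)$. These conditions define nonempty Zariski-open sets, so they can be met together. For the last one, remove $u$ from its fan to obtain disjoint paths from $\cN(u)$ to $\cM$. Give their links weight $1$, set all other entries to $0$, and take $\mu$ large. The columns of $CR(\mu)$ indexed by $\cN(u)$ are then nonzero and have disjoint supports. Choose also any $\ba\neq0$, so that $\bh(\mu)\neq0$.

Take the partial derivatives of \eqref{eq:schur}, and divide those with respect to $\ba$ and $\mu$ by $\eta^2$. As $\eta\to0$, they converge coefficientwise as series in $1/s$. Linear independence is an open condition, so it suffices to show that the limits are independent. A linear relation among them has the form
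\begin{equation}
\dot H_{A_0}+\frac{\dot\bh\bh^T+\bh\dot\bh^T}{s-\mu}+\dot\mu\,\frac{\bh\bh^T}{(s-\mu)^2}=0,
\end{equation}
where dots denote variations, $\dot\bh=CR\dot\ba$, and $\dot H_{A_0}$ is the variation caused by $\dot A_0$. The first term has no pole at $\mu$. The double pole gives $\dot\mu=0$. The residue then gives $\dot\bh(\mu)\bh(\mu)^T+\bh(\mu)\dot\bh(\mu)^T=0$. Hence $\dot\bh(\mu)=0$, and so $\dot\ba=0$. Finally $\dot H_{A_0}=0$ gives $\dot A_0=0$. \hfill$\blacksquare$

\subsection{Theorem~\ref{th:peel}}

We start with a count. In a locally sparse graph, let $\cW$ be a set of nodes of degree at least $c$. Suppose that $|\cW|\leqslant11$ or $|\cW\cup\partial\cW|\leqslant24$. We claim that at most $|\cW|+|\partial\cW|$ links meet $\cW$. In the second case this is the definition. In the first, at most $|\cW|$ nodes of $\partial\cW$ have two or more neighbors in $\cW$, since otherwise $2|\cW|+1$ nodes would span at least $2|\cW|+2$ links. Apply the definition to $\cW$ together with these nodes; every other node of $\partial\cW$ contributes one link.

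On the other hand, at least $c|\cW|-e(\cW)$ links meet $\cW$, where $e(\cW)\leqslant|\cW|$ is the number of links inside it. So in both cases
\begin{equation}\label{eq:count}
|\partial\cW|\geqslant(c-1)|\cW|-e(\cW)\geqslant(c-2)|\cW| .
\end{equation}

For $c\geqslant3$, call a node set $\cY$ \emph{$c$-solid} if $|\cY|>15+3c/2$ and the following holds. Whenever at most $c$ nodes of the graph are removed and the rest is divided into two parts with no link between them, one part contains at most five nodes of $\cY$. The next proof is a minimal-set argument like that in Mader's theorem on highly connected subgraphs \cite{diestel}.

\begin{mylemma}\label{le:solid}
In a locally sparse graph, let $\cT$ be a nonempty set of nodes of degree at least $c\geqslant3$, with $|\partial\cT|<c$. Then $\cT$ contains a $c$-solid set.
\end{mylemma}

\begin{IEEEproof}
Clearly $|\cT|\neq1$. By \eqref{eq:count}, $|\cT|=2$ would give $|\partial\cT|\geqslant2c-3\geqslant c$, and $3\leqslant|\cT|\leqslant5$ would give $|\partial\cT|\geqslant3(c-2)\geqslant c$. So $|\cT|\geqslant6$. Let $\cY\subseteq\cT$ be a smallest set with $|\cY|\geqslant6$ and $|\partial\cY|\leqslant2c-1$.

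Remove at most $c$ nodes, and let $\cY_1,\cY_2$ be the portions of $\cY$ in the two parts. Then $|\partial\cY_1|+|\partial\cY_2|\leqslant|\partial\cY|+2c\leqslant4c-1$, so one of these boundaries has at most $2c-1$ nodes. By minimality, the portions cannot both have six or more nodes.

Now suppose $|\cY|\leqslant15+3c/2$, so that $|\cY\cup\partial\cY|\leqslant14+7c/2$. If $|\cY|\leqslant11$ or $c=3$, then \eqref{eq:count} applies to $\cY$ and gives $|\partial\cY|\geqslant6(c-2)\geqslant2c$, a contradiction. Otherwise apply \eqref{eq:count} to eleven nodes of $\cY$. This gives $11(c-1)\leqslant14+7c/2$, which is false for $c\geqslant4$.
\end{IEEEproof}

Fix a node $v_0$ and put $\cG_0=\cG-v_0$. Let $\cF$ be an induced subgraph of $\cG_0$ that contains all its sensors. For a node set $\cX$ of $\cF$, the \emph{interior} $\cX^\circ$ consists of the hidden nodes of $\cX$ whose neighbors in $\cF$ all lie in $\cX$. The \emph{order} of $\cX$ is $\ord\cX=|\cX\setminus\cX^\circ|$. We have $(\cX\cap\cZ)^\circ=\cX^\circ\cap\cZ^\circ$ and $(\cX\cup\cZ)^\circ\supseteq\cX^\circ\cup\cZ^\circ$, and hence
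\begin{equation}\label{eq:sub}
\ord(\cX\cap\cZ)+\ord(\cX\cup\cZ)\leqslant\ord\cX+\ord\cZ .
\end{equation}
By Menger's theorem, a hidden node has a $c$-fan if and only if every set that contains it in its interior has order at least $c$. Interiors and orders refer to $\cF$ unless another graph is named.

We define \emph{$c$-clusters} of $\cF$ as follows.
\begin{itemize}
\item A $2$-cluster is a cycle of $\cF$, all but at most one of whose nodes are hidden and have $2$-fans in $\cG_0$. A set \emph{holds} it if it contains all its nodes.
\item For $c\geqslant3$, a $c$-cluster is a $c$-solid set of $\cF$, all of whose nodes are hidden and have $c$-fans in $\cG_0$. A set \emph{holds} it if it contains all but at most five of its nodes.
\end{itemize}
A cluster of $\cF-v$ is also a cluster of $\cF$. We delete nodes while maintaining two properties:
\begin{itemize}
\item[(I)] every hidden node has a path to a sensor;
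\item[(II)] for all $c\geqslant2$, every set that holds a $c$-cluster has order at least $c$.
\end{itemize}
Both are true for $\cF=\cG_0$. Property (I) follows from the $2$-fans in $\cG$. For (II), a set of order less than $c$ that holds a $c$-cluster would contain a node with a $c$-fan in its interior, which is impossible.

Assume that $\cF$ satisfies (I) and (II) and has a hidden node. Call a set \emph{critical} if, for some $c$, it holds a $c$-cluster and has order $c$. Let $\cX$ be a critical set with the fewest nodes, or the set of all nodes of $\cF$ if none is critical. Then $\cX^\circ\neq\varnothing$, and no superset of $\cX$ has smaller order than $\cX$.

\emph{Claim 1: $\cX^\circ$ contains a node that is full in $\cF$.}

Among the subsets of $\cX$ with nonempty interior, let $\cZ$ have the least order $k$. By (I), $k\geqslant1$. If the interior of a set $\cW$ meets $\cX^\circ$, then \eqref{eq:sub} gives $\ord\cW\geqslant\ord(\cW\cap\cX)\geqslant k$. So every node of $\cX^\circ$ has a $k$-fan in $\cF$, and any node of $\cZ^\circ$ with degree at most $k$ is full. Suppose, for a contradiction, that all nodes of $\cZ^\circ$ have degree at least $c:=k+1$ in $\cF$.

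We first show that each $u\in\cZ^\circ$ has a $c$-fan in $\cG_0$. If not, $u$ is interior in $\cG_0$ to a set $\cW_0$ whose order in $\cG_0$ is at most $k$. The set $\cW_0\cup\{v_0\}$ has order at most $c$ in $\cG$. By Assumption~\ref{as:fan}, every interior node of $\cW_0$ therefore has degree at most $c$ in $\cG$.

Let $\cW$ be the part of $\cW_0$ in $\cF$. Its non-interior nodes are among those of $\cW_0$, and it has at least $k$ of them because $u\in\cW^\circ$. So the two sets have the same non-interior nodes. Thus $\ord\cW=k$, and all nodes of $\cW^\circ$ have degree at most $c$ in $\cG$. The $k$-fan of $u$ also gives $\ord(\cZ\cup\cW)\geqslant k$, so $\ord(\cZ\cap\cW)\leqslant k$ by \eqref{eq:sub}.

The interior nodes of $\cZ\cap\cW$ have degree at least $c$ in $\cF$ and at most $c$ in $\cG$. They have lost no neighbor, so they are interior to $\cZ\cap\cW$ in $\cG$ as well. Then $u$ has no $c$-fan in $\cG$, contrary to Assumption~\ref{as:fan}.

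So all nodes of $\cZ^\circ$ have $c$-fans in $\cG_0$. If $c=2$, all but one of the nodes of $\cZ$ have at least two neighbors in $\cZ$. Then $\cZ$ contains a cycle, which is a $2$-cluster. If $c\geqslant3$, Lemma~\ref{le:solid} gives a $c$-cluster inside $\cZ^\circ$. In both cases $\cZ$ violates (II), and the claim is proved.

\emph{Claim 2: If $v\in\cX^\circ$ is full, then $\cF-v$ satisfies (I) and (II).}

The fan of $v$ joins each neighbor of $v$ to a sensor in $\cF-v$, which gives (I). Suppose (II) fails. Then some set of order less than $c'$ in $\cF-v$ holds a $c'$-cluster $\cY'$. Add $v$ to this set and call the result $\cX'$. The only possible new non-interior node is $v$. By (II) for $\cF$, the set $\cX'$ is critical of order $c'$, and $v$ is not in its interior. Critical sets thus exist, so $\cX$ is critical. Let it hold a $c$-cluster $\cY$, where $c=\ord\cX$.

Let $\cS,\cS'$ be the interiors of $\cX,\cX'$, and put $\cB=\cX\setminus\cS$ and $\cB'=\cX'\setminus\cS'$. Define
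\begin{equation}
\alpha=|\cS\cap\cB'|,\qquad\alpha'=|\cS'\cap\cB|,\qquad\beta=|\cB\cap\cB'| .
\end{equation}
The node $v$ shows that $\alpha\geqslant1$. The set $\cX\cup\cX'$ holds both clusters and has order at most $c+c'-\alpha-\alpha'-\beta$. By (II),
\begin{equation}\label{eq:corner}
\alpha+\alpha'+\beta\leqslant\min\{c,c'\}.
\end{equation}
The left side is the order of $\cX_1=\cX\cap\cX'$. This set is strictly smaller than $\cX$, since $v$ has a neighbor in $\cX\setminus\cX'$. By (II) and the choice of $\cX$, it holds neither $\cY$ nor $\cY'$.

Suppose first that $\alpha\leqslant\alpha'$. The set $\cX_2=\cX\setminus\cS'$ is strictly smaller than $\cX$. Its interior contains $\cS\setminus\cX'$, so its order is at most $c-\alpha'+\alpha\leqslant c$. Hence $\cX_2$ does not hold $\cY$ either. By \eqref{eq:corner},
\begin{equation}\label{eq:thin}
\alpha\leqslant c/2,\qquad|\cX_1\cap\cX_2|=\alpha+\beta\leqslant c-1 .
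\end{equation}
Moreover $\cX=\cX_1\cup\cX_2$, and no link joins $\cX_1\setminus\cX_2$ to $\cX_2\setminus\cX_1$. If $c=2$, the cycle $\cY$ must then lie in $\cX_1$ or in $\cX_2$, a contradiction. If $c\geqslant3$, solidity implies that each of $\cX_1^\circ$ and $\cX_2^\circ$ contains at most five nodes of $\cY$. At most five more lie outside $\cX$, and the rest lie in $\cB\cup(\cS\cap\cB')$. So $|\cY|\leqslant15+c+\alpha\leqslant15+3c/2$, again a contradiction.

Suppose next that $\alpha'<\alpha$. The set $\cX_3=\cX'\setminus\cS$ has order at most $c'-\alpha+\alpha'<c'$, so by (II) it does not hold $\cY'$. By \eqref{eq:corner}, we have $\alpha'\leqslant c'/2$ and $\alpha'+\beta\leqslant c'-1$. The argument that follows \eqref{eq:thin}, applied to $\cX'=\cX_1\cup\cX_3$ and $\cY'$, gives the same contradiction. This proves the claim.

By the two claims, full nodes can be deleted until no hidden node remains. So $(\cG_0,\cM\setminus\{v_0\})$ is reducible. The other assertions follow from Lemma~\ref{le:add} and Theorem~\ref{th:global}. \hfill$\blacksquare$

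\subsection{Proposition~\ref{pr:er}}

With probability tending to one, the graph is connected and all degrees are $(1+o(1))d$ \cite{bollobas}. The expected number of sets that violate local sparsity is $O(d^{25}/n)=o(1)$. Thus Assumption~\ref{as:sparse} holds, and the lower bound follows from Proposition~\ref{pr:lower}.

Suppose that $|\cM|=\Delta+1$ and some hidden node $u$ is not full. Then $u$ is interior to a set $\cX$ of order less than $\deg u\leqslant\Delta$. The sets $\cX^\circ$ and $\cV\setminus\cX$ have no link between them. The first contains $u$ and one of its neighbors, and the second contains at least two sensors. Let $\cW$ be the smaller of the two, so that $|\cW|\geqslant2$ and $|\partial\cW|<\Delta$. By \eqref{eq:count}, $|\cW|>11$. Applying \eqref{eq:count} to eleven nodes of $\cW$ gives $|\cW|\geqslant9d$. The larger set has at least $n/3$ nodes. The probability that such a division exists is at most
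\begin{equation}
\sum_{m\geqslant9d}n^{m+2d}e^{-dm/3}=o(1).
\end{equation}
So Assumption~\ref{as:fan} holds for all such $\cM$ simultaneously, and Theorem~\ref{th:peel} applies. \hfill$\blacksquare$

\subsection{Proposition~\ref{pr:grid}}

Label nodes by row and column, starting from the top left. By reflection, we may assume that the deleted node $v_0$ is outside the first two rows and the first two columns. Delete the hidden nodes in reverse lexicographic order. When $(r,q)$ is deleted, its possible neighbors are $(r,q-1)$, $(r-1,q)$ and a corner that comes later in the lexicographic order. At least one of the first two is present. Such a corner is reached directly. For the others, use the following paths, omitting any whose first node is absent.
\begin{itemize}
\item From $(r,q-1)$, go left to column $1$ and then up. If $v_0$ blocks this route, go up to row $1$ and then left.
\item From $(r-1,q)$, go up to row $1$ and then right. If $v_0$ blocks this route, then $q\geqslant3$; step left once, go up to row $1$, and then right.
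\end{itemize}
At most one route is blocked. In each case the paths, stopped at their first sensors, are disjoint, avoid the later corner, and use only nodes that are still present. So $(r,q)$ is full. Lemma~\ref{le:add} gives redundant identifiability, and the triangle-free case of Theorem~\ref{th:global} completes the proof. \hfill$\blacksquare$

\end{document}
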